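# Secret Message Transmission over Quantum Channels under Cost-Constrained Jamming: Coding Theorem and Converses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study secret message transmission without shared randomness over finite arbitrarily varying quantum channels (AVQCs) whose jammer has a cost budget. We give a multi-letter rate in which the input ensembles are restricted by their cost of symmetrization. It is achievable for every channel and cost function, with exponentially small maximal error and leakage. Outside a countable set of budgets, we prove that it is the secrecy capacity in three cases: (a) the channel is not symmetrizable; (b) the cost of a mixed jamming strategy is determined by the channel it induces; (c) the cost is arbitrary, the code states are separable, and the channel is nonsingular, for instance because its outputs have full rank. Cases (a) and (b) allow entangled code states. For separable codes on any channel, and with the same exception on the budget, the rate is optimal among codes with error $2^{-\omega(\sqrt n)}$. The capacity theorem of Boche, Cai, Deppe and Nötzel is the case of zero cost.

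## I. Introduction

A quantum link can be attacked in two ways at once. An eavesdropper may collect what leaks into the environment, and a jammer may change the noise from one use to the next. The arbitrarily varying quantum channel models this situation. Sender and receiver fix a code. The jammer, who knows the code, then picks a sequence of channels from a given family.

Arbitrarily varying channels go back to [2]. Ahlswede [3] proved that their capacity without shared randomness is either zero or equal to the capacity with it. The first case is characterized by symmetrizability, the jammer's ability to imitate the sender [4, 5]. Quantum versions appear in [6, 7], and the secrecy capacity of a single quantum channel was found in [8, 9].

Boche, Cai, Deppe and Nötzel [1] joined these two lines. Their main theorem says that the secrecy capacity of an AVQC is zero if the channel is symmetrizable at every block length. Otherwise it is a regularized difference of Holevo quantities, for average and for maximal error.

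That theorem gives the jammer unlimited resources. Under a budget, a jammer who can imitate the sender may be unable to afford it. Csiszár and Narayan [5] solved this problem for classical channels without secrecy. The formulas of [10, 11] for classical wiretap channels with constrained jammers assume shared randomness. The capacity theorems of [12, 13] for quantum jammers involve neither secrecy nor a budget. We know of no published secrecy capacity formula for a constrained AVQC without shared randomness.

In this work we extend the theorem of [1] to constrained jammers, for finite dimensions and finitely many jammer states. Two difficulties arise that are absent from [5].

First, secrecy requires mixed code states, and a mixture can be cheaper to imitate than its components. The cost of symmetrization therefore depends on the whole input ensemble. Our converse for separable codes handles this for arbitrary costs, provided that the channel is nonsingular or the error is $2^{-\omega(\sqrt n)}$.

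Second, an entangled code state can be a superposition of cheap and expensive parts. Our converse for entangled codes handles this when the cost is observable, that is, determined by the induced channel.

The direct part needs none of these assumptions. Where a converse applies, the two bounds meet for all but countably many budgets. For affinely independent channel families, at most one budget is exceptional and the cost of symmetrization is a single-letter semidefinite program. The cases we leave open are listed in Section V B.

## II. Preliminaries

### A. Basic Properties and Notation

All systems are finite-dimensional, $\log$ has base 2, and $h$ is the binary entropy. We write $\{X>a\}$ for a spectral projector of $X$. A vector $b$ inserted in a map stands for $|b\rangle\langle b|$.

An ensemble $\mathcal E=\{p(u),\rho_u\}_{u\in\mathcal U}$ on $A^k$ is finite and has $p(u)>0$. Its Holevo quantity after a channel $M$ is $\chi(\mathcal E;M)$. Its *mean input* $\rho_{\mathcal E}$ is the average of the $k$ one-site marginals of $\sum_up(u)\rho_u$.

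### B. Problem Definition and Basic Definitions

Let $\Theta=\{1,\dots,T\}$. For each $\theta\in\Theta$ there is a channel $N_\theta:A\to B$ to the receiver and a channel $V_\theta:A\to E$ to the eavesdropper. In [1], $V_\theta$ is complementary to $N_\theta$. Here it may be any channel.

A cost function is a map $l:\Theta\to[0,l_{\max}]$, normalized by $\min l=0$. For a budget $\Lambda>0$ the admissible sequences are
$$\Theta^n_\Lambda=\Big\{\theta^n: l(\theta^n):=\sum_il(\theta_i)\le n\Lambda\Big\}.$$
Put $N_{\theta^n}=\bigotimes_iN_{\theta_i}$. For a distribution $\tau$ on $\Theta^n$, let $N_\tau$ and $l(\tau)$ be the corresponding averages. Let $\mathcal K_n$ be the set of all $N_\tau$.

We treat two code classes in parallel. In the *separable* class, the permitted input states are the mixtures of product states. These are the codes with classical input defined in [1]. In the *unrestricted* class, all states are permitted. Every definition below refers to the chosen class, and ensembles consist of permitted states.

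**Definition 2.1.** An $(n,J)$ code consists of permitted states $\rho_1,\dots,\rho_J$ on $A^n$ and a POVM $\{D_j\}$ on $B^n$. Its average error and its leakage are
$$\max_{\theta^n\in\Theta^n_\Lambda}\frac1J\sum_j\operatorname{tr}(1-D_j)N_{\theta^n}(\rho_j),\qquad \max_{\theta^n\in\Theta^n_\Lambda}\chi\big(\{1/J,\rho_j\};V_{\theta^n}\big).$$
The secrecy capacity $C_s(\Lambda)$ is the supremum of $\liminf\frac1n\log J_n$ over code sequences for which both tend to zero. Replacing the average over $j$ in the error by a maximum defines $C_{s,\max}(\Lambda)$.

For a linear map $\Phi:\mathcal L(A\otimes A)\to\mathcal L(B)$ and a state $\sigma$ on $A^k$, put
$$\Phi^{\mathsf s}(X\otimes Y)=\Phi(Y\otimes X),\qquad \Phi[\sigma]=\Phi^{\otimes k}(\,\cdot\otimes\sigma).$$
Thus $\Phi[\sigma](\rho)=\Phi^{\mathsf s}[\rho](\sigma)$. We often use the following fact.

**(M)** If $\Phi$ is trace preserving and $N_\tau=\Phi[\sigma]$, then $N_{\tau_S}=\Phi[\sigma_S]$ for the marginals on any set $S$ of positions.

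To see this, feed a fixed state to the other positions and discard their outputs.

**Definition 2.2.** The map $\Phi$ is a *symmetrizer* if $\Phi[\sigma]$ and $\Phi^{\mathsf s}[\sigma]$ lie in $\mathcal K_k$ for every $k$ and every permitted $\sigma$ on $A^k$. Let $\mathrm{Sym}$ be the set of symmetrizers. For any $\Phi$ and any ensemble on $A^k$, put
$$\ell(\Phi,\mathcal E)=\frac1k\sum_up(u)\min\{l(\tau):N_\tau=\Phi[\rho_u]\}.$$
The *cost of symmetrization* is
$$\Lambda_0(\mathcal E)=\inf_{\Phi\in\mathrm{Sym}}\max\{\ell(\Phi,\mathcal E),\ell(\Phi^{\mathsf s},\mathcal E)\}.$$
Minima and infima over empty sets are $+\infty$.

**Definition 2.3.** With $q$ ranging over distributions on $\Theta$, put
$$R_\Lambda(\mathcal E)=\frac1k\Big(\min_{l(q)\le\Lambda}\chi(\mathcal E;N_q^{\otimes k})-\max_{l(q)\le\Lambda}\sum_{\theta^k}q^{\otimes k}(\theta^k)\chi(\mathcal E;V_{\theta^k})\Big),$$
$$\mathfrak D(\Lambda)=\sup\big(\{0\}\cup\{R_\Lambda(\mathcal E):k\ge1,\ \mathcal E\text{ on }A^k,\ \Lambda_0(\mathcal E)>\Lambda\}\big).$$

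The function $\mathfrak D$ is nonincreasing. It therefore equals its left limit $\mathfrak D(\Lambda^-)$ outside a countable set.

**Definition 2.4.** The cost is *observable* if $N_q=N_{q'}$ implies $l(q)=l(q')$. The AVQC is *nonsingular* if there is $\mu\in(0,1)$ such that $N_\theta(\rho)\ge\mu\bar N(\rho)$ for all $\theta$ and all states $\rho$, where $\bar N=\frac1T\sum_\theta N_\theta$.

The zero cost is observable. So is every cost when the $N_\theta$ are affinely independent. An AVQC whose outputs all have full rank is nonsingular, and such AVQCs form an open dense set.

## III. Main Results

**Theorem 3.1.** *Fix an AVQC with finite dimensions and finite $\Theta$, a cost function, a code class, and $\Lambda>0$.*

1. *We have $C_s(\Lambda)\ge C_{s,\max}(\Lambda)\ge\mathfrak D(\Lambda)$. At every rate below $\mathfrak D(\Lambda)$, the maximal error and the leakage can be made exponentially small. The leakage bound holds for all message distributions.*

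2. *We have $C_s(\Lambda)\le\mathfrak D(\Lambda^-)$ in each of these cases:*
   - *(a) $\mathrm{Sym}$ is empty;*
   - *(b) the cost is observable;*
   - *(c) the class is separable and the AVQC is nonsingular.*

   *In these cases, for all but countably many $\Lambda$,*
$$C_s(\Lambda)=C_{s,\max}(\Lambda)=\mathfrak D(\Lambda).$$

3. *In the separable class, for every AVQC and cost, codes with vanishing leakage and average error $2^{-\omega(\sqrt n)}$ have rate at most $\mathfrak D(\Lambda^-)$.*

The first corollary recovers the main theorem of [1], with the condition appropriate to each code class.

**Corollary 3.2.** *Let $l=0$. If $\mathrm{Sym}\neq\emptyset$, then $C_s=0$. Otherwise*
$$C_s=C_{s,\max}=\limsup_{n\to\infty}\frac1n\sup_{\mathcal E\text{ on }A^n}\Big(\min_q\chi(\mathcal E;N_q^{\otimes n})-\max_{\theta^n}\chi(\mathcal E;V_{\theta^n})\Big).$$
*In the unrestricted class, $\mathrm{Sym}\ne\emptyset$ if and only if the AVQC is $L$-symmetrizable for every $L$ in the sense of [1].*

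**Corollary 3.3.** *Let the $N_\theta$ be affinely independent. In both classes $\Lambda_0(\mathcal E)=\lambda_0(\rho_{\mathcal E})$, where*
$$\lambda_0(\rho)=\min\sum_\theta l(\theta)\operatorname{tr}M_\theta\rho .$$
*The minimum is over POVMs $\{M_\theta\}$ for which $\sum_\theta\operatorname{tr}(M_\theta\sigma)N_\theta(\sigma')$ is symmetric in $\sigma,\sigma'$. Moreover, $C_s(\Lambda)=C_{s,\max}(\Lambda)=\mathfrak D(\Lambda)$ for every positive $\Lambda$ other than $\Lambda^*=\max_\rho\lambda_0(\rho)$.*

**Corollary 3.4.** *Under a budget, the secrecy capacity of an AVQC can be positive and strictly below its randomness assisted value, even when the eavesdropper holds the whole environment.*

## IV. Characterization of the Secrecy Capacity under a Budget

### A. Previous Works and the Code Concept

The codes of [1] begin with a short prefix that tells the receiver which code follows. On a symmetrizable channel, a constrained jammer can destroy such a prefix at negligible cost. The classical solution [5], used for unconstrained wiretap channels in [14], is a one-part code whose decoder compares candidates in pairs. The difficulty of carrying it over to quantum outputs is noted in [1] and in the survey [15].

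We take the cost of symmetrization and the pairwise comparison from [5]. Random permutations and the reduction to few codes are due to Ahlswede [3, 16]. Our thinning step is related to list disambiguation by random subcodes [17]. Control symbols at hidden positions occur in [18]. Reverse hypercontractivity was used for converses in [19, 20].

We use three known results.

**Lemma 4.1 (random codes).** *Let $\{W_q\}$ be a compact family of classical-quantum channels on a finite alphabet, $p$ an input distribution, and $\delta>0$. There is $\gamma>0$ such that the following hold for large $m$ and independent words $U_1,\dots,U_L\sim p^{\otimes m}$.*

1. *Let $L\le2^{m(\min_q\chi(p;W_q)-\delta)}$, and fix a subfamily of size polynomial in $m$. There is a POVM, depending on the words, with expected average error at most $2^{-\gamma m}$ on each $W_q^{\otimes m}$ of the subfamily.*
2. *If $L\ge2^{m(\max_q\chi(p;W_q)+\delta)}$, then for every $q$,*
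$$\mathbb E\Big\|\frac1L\sum_rW_q^{\otimes m}(U_r)-W_q(p)^{\otimes m}\Big\|_1\le2^{-\gamma m}.$$

Part 1 is the random coding bound for compound channels [21, 22]. Part 2 is [23, Proposition 3]. The exponents are uniform in $q$ because the Rényi informations converge uniformly to $\chi$, by Dini's theorem.

For a product state $\omega=\bigotimes_i\omega_i$ and $0<t<1$, define
$$\mathcal R_{t,\omega}=\bigotimes_i\big((1-t)\,\mathrm{id}+t\operatorname{tr}(\omega_i\,\cdot)\,1\big).$$

**Lemma 4.2 (reverse hypercontractivity with the reverse Hölder inequality [20]).** *Let $\omega$ have full rank, let $p=1-\sqrt{1-t}$, and put $\|X\|_{p,\omega}^p=\operatorname{tr}(\omega^{1/2p}X\omega^{1/2p})^p$. For $X,F>0$,*
$$\operatorname{tr}\big[\omega^{1/2}X\omega^{1/2}\mathcal R_{t,\omega}(F)\big]\ge\|X\|_{p,\omega}\|F\|_{p,\omega}.$$

**Lemma 4.3 ([24, Theorem 2]).** *If all tensor powers of a linear map from $2\times2$ to $d\times d$ matrices are positive, then the map is completely positive or completely copositive.*

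### B. Proof of the Main Theorem

We prove the converses in i)–iii) and the direct part in iv).

#### *i) Information bounds and case (a)*

Take codes of rate $R>0$ with vanishing leakage and average error at most $\epsilon_n\to0$, where $\epsilon_n>0$. Then $\log J=O(n)$. Fix $0<\Lambda'<\Lambda$. We must show that $R\le\mathfrak D(\Lambda')$.

Let $\mathsf J$ be a uniform message, and let $\theta^n\sim q^{\otimes n}$ with $l(q)\le\Lambda'$. Write $\hat E_i=(E_i,\theta_i)$. The sequence $\theta^n$ is admissible with probability $1-o(1)$. Fano's inequality and the leakage condition give, uniformly in $q$,
$$H(\mathsf J|B^n)=o(n),\qquad H(\mathsf J|\hat E^n)=\log J-o(n).\tag{1}$$

Suppose we decompose each $\rho_j$ as a mixture, obtaining an ensemble $\mathcal E$ with label $(\mathsf J,Z)$. Adding $Z$ cannot decrease the receiver's information, and it increases the eavesdropper's by at most $H(Z)$. Hence
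$$R_{\Lambda'}(\mathcal E)\ge R-H(Z)/n-o(1).\tag{2}$$
If $\mathrm{Sym}$ is empty, then $\Lambda_0=\infty$, and (2) with constant $Z$ proves case (a). In ii) and iii) we assume $\mathrm{Sym}\ne\emptyset$.

#### *ii) Converse for separable codes and arbitrary costs*

We prove case (c) and part 3 together. The aim is to find a label $Z$ of small entropy that makes the ensemble expensive for every symmetrizer.

**Lemma 4.4.** *Let $\omega$ be a product state, $0\le F\le1$, and $0<\eta\le1$. If a projector $Q$ satisfies $Q\mathcal R_{t,\omega}(F)Q\le\eta Q$, then*
$$\operatorname{tr}(\omega Q)\operatorname{tr}(\omega F)\le2\eta^{t/2}.$$

*Proof.* For a state $\sigma$, put $X=\omega^{-1/2}\sigma\omega^{-1/2}$ in Lemma 4.2. The Araki–Lieb–Thirring inequality and $F^p\ge F$ give
$$\big(\operatorname{tr}\sigma\mathcal R_{t,\omega}(F)\big)^p\ge\operatorname{tr}(\omega^{1-p}\sigma^p)\operatorname{tr}(\omega F).$$
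By continuity this needs no rank assumption.

Let $a=\operatorname{tr}\omega Q>0$ and $\sigma=Q\omega Q/a$. The fidelity of $\omega$ and $\sigma$ is at least $\sqrt a$. By the inequality of [25],
$$\operatorname{tr}\omega^{1-p}\sigma^p\ge1-\tfrac12\|\omega-\sigma\|_1\ge1-\sqrt{1-a}\ge a/2.$$
Finally, $p\ge t/2$. ∎

Write each $\rho_j$ as a finite mixture of product states. A uniform message then gives a random *word* $c=(j,x)$, where $x=x_1\otimes\dots\otimes x_n$. Fix $\Lambda''\in(\Lambda',\Lambda)$.

**Lemma 4.5.** *Under the hypotheses of case (c) or of part 3, there are $\eta_n\to0$ and affine functions $f_c:\mathcal K_n\to[0,1]$ with these properties.*

- *(W1) $\mathbb E_cf_c(N_{\theta^n})\le\eta_n$ for all $\theta^n\in\Theta^n_{\Lambda''}$.*
- *(W2) If $M=\bigotimes_iN_{q_i}$ and $\operatorname{tr}(1-D_j)M(x)\ge\frac12$, then $f_c(M)\ge1-o(1)$, uniformly in $c$ and $M$.*

*Proof. Case (c).* Put $\bar\omega_i=\bar N(x_i)$ and
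$$\mathcal G=\bigotimes_i\frac{\mathrm{id}-\mu\operatorname{tr}(\cdot)\,\bar\omega_i}{1-\mu},\qquad F_c=\mathcal R_{\mu,\bar\omega}(1-D_j).$$
By nonsingularity, $\mathcal G(M(x))$ is a state for every $M\in\mathcal K_n$. Since $\mathcal G$ inverts the adjoint of $\mathcal R_{\mu,\bar\omega}$,
$$\operatorname{tr}F_c\,\mathcal G(M(x))=\operatorname{tr}(1-D_j)M(x).$$
Set $\eta_n=\sqrt{\epsilon_n}$ and $f_c(M)=\operatorname{tr}\{F_c>\eta_n\}\mathcal G(M(x))$. Markov's inequality gives (W1).

In the situation of (W2), $\omega=\mathcal G(M(x))$ is a product state with $\omega_i\le T\bar\omega_i$. Put $t=\mu/T$ and $s=(1-\mu)/(1-t)$. The maps
$$X\mapsto sX+\operatorname{tr}[(\mu\bar\omega_i-st\omega_i)X]\,1$$
are unital and completely positive. Let $F$ be the image of $1-D_j$ under their tensor product. Then $0\le F\le1$ and $F_c=\mathcal R_{t,\omega}(F)$. In particular $\operatorname{tr}\omega F=\operatorname{tr}\omega F_c\ge\frac12$. Lemma 4.4 gives $1-f_c(M)\le4\eta_n^{t/2}\to0$.

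*Part 3.* Put $t=n^{-1/2}$ and
$$F_c=\bigotimes_i\Big(\mathrm{id}+t\sum_\theta\operatorname{tr}(N_\theta(x_i)\,\cdot)\,1\Big)(1-D_j).$$
Choose $\delta>0$ with $\Lambda''+\delta l_{\max}\le\Lambda$, and let $\theta^n\in\Theta^n_{\Lambda''}$. Expand $\mathbb E_c\operatorname{tr}F_cN_{\theta^n}(x)$. Each term is $t^{|S|}$ times the average error for a sequence obtained by overwriting $\theta^n$ on a set $S$. That sequence is admissible if $|S|\le\delta n$. For large $n$ the sum is therefore at most
$$\eta_n^2:=e^{T\sqrt n}\epsilon_n+2^n(tT)^{\delta n}=2^{-\omega(\sqrt n)}.$$
Set $f_c(M)=\operatorname{tr}\{F_c>\eta_n\}M(x)$, so that (W1) holds. For (W2) take $\omega=M(x)$. Then $F_c\ge\mathcal R_{t,\omega}(1-D_j)$, and Lemma 4.4 again gives $1-f_c(M)\le4\eta_n^{t/2}\to0$. ∎

*a) A finite set of symmetrizers.* In the separable class only $k=1$ matters in Definition 2.2, so $\mathrm{Sym}$ is compact and convex. Choose a finite set $\mathcal V\subset\mathrm{Sym}$, closed under $\mathsf s$, whose convex hull has nonempty interior in the affine hull of $\mathrm{Sym}$.

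Fix $\xi\in(0,\frac14)$ with $(1-4\xi)\Lambda''-\xi l_{\max}>\Lambda'$. Take a finite net $\mathcal N\subset\mathrm{Sym}$, closed under $\mathsf s$. If it is fine enough, every $\Psi\in\mathrm{Sym}$ has some $\Phi\in\mathcal N$ with
$$\Phi=(1-\xi)\Psi+\xi\sum_{\Upsilon\in\mathcal V}\lambda_\Upsilon\Upsilon\tag{3}$$
for a probability vector $\lambda$.

*b) A pool of test words.* Say that $c'=(j',x')$ *$\Phi$-defeats* $c=(j,x)$ if
$$\operatorname{tr}(1-D_j)\Phi^{\otimes n}(x\otimes x')\ge\tfrac12.$$
If $j\ne j'$, then $D_j+D_{j'}\le1$. So either $c'$ $\Phi$-defeats $c$, or $c$ $\Phi^{\mathsf s}$-defeats $c'$.

Call a word *$\Phi$-weak* if the words it $\Phi$-defeats have total probability below $\xi^2$. Drawing two independent words shows that
$$\Pr(\Phi\text{-weak})\Pr(\Phi^{\mathsf s}\text{-weak})\le2\xi^2+1/J.$$
For large $n$, one of the two factors is at most $2\xi$.

Draw independent words $c_1,\dots,c_m$, where $m=\lceil\xi n/|\mathcal N|\rceil$. Let $I_\Phi(c')$ be the set of indices $a$ such that $c'$ $\Phi$-defeats $c_a$. With probability tending to one, the pool has both of these properties.

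- (P1) $\sum_af_{c_a}(N_{\theta^n})\le\xi^3m$ for every $\theta^n\in\Theta^n_{\Lambda''}$.
- (P2) Every pair $\{\Phi,\Phi^{\mathsf s}\}\subset\mathcal N$ has a member $\Phi$ with $\Pr_{c'}(|I_\Phi(c')|\ge\xi^2m/2)\ge1-3\xi$.

Indeed, by (W1) and the Chernoff bound, (P1) fails with probability at most $T^n(e\eta_n/\xi^3)^{\xi^3m}\to0$. A fixed word that is not weak defeats fewer than $\xi^2m/2$ pool members with probability at most $e^{-\xi^2m/8}$. Markov's inequality then gives (P2). Fix such a pool.

*c) The first refinement.* Label the word $c'$ by $u=(j',(I_\Phi(c'))_{\Phi\in\mathcal N})$. Let $\mathcal E_1$ be the ensemble of the states $\rho_u=\mathbb E[x'|u]$.

Suppose the set $I=I_\Phi$ recorded in $u$ has at least $\xi^2m/2$ elements, and put $f=|I|^{-1}\sum_{a\in I}f_{c_a}$. By (W2) and affinity, $f(\Phi[\rho_u])\ge1-o(1)$. By (P1), $f(N_{\theta^n})\le2\xi$ on $\Theta^n_{\Lambda''}$, and $f\le1$ everywhere. So every $\tau$ with $N_\tau=\Phi[\rho_u]$ gives mass $o(1)$ to $\Theta^n_{\Lambda''}$. With (P2) we obtain, for large $n$,
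$$\max\{\ell(\Phi,\mathcal E_1),\ell(\Phi^{\mathsf s},\mathcal E_1)\}\ge(1-4\xi)\Lambda''\qquad(\Phi\in\mathcal N).\tag{4}$$

*d) The second refinement.* Let $S$ contain each position independently with probability $\xi$. Given $x'$, draw independent letters $\theta_{i,\Upsilon}$ for $i\in S$ and $\Upsilon\in\mathcal V$, with $\mathbb E N_{\theta_{i,\Upsilon}}=\Upsilon[x_i']$. Add $z=(S,(\theta_{i,\Upsilon}))$ to the label. Let $\mathcal E_2$ be the ensemble of the states $\rho_{u,z}=\mathbb E[x'|u,z]$.

For $\Psi$ and $\Phi$ as in (3), expanding the tensor power gives
$$\Phi[\rho_u]=\mathbb E_{z|u}\Big[\bigotimes_{i\in S}\Big(\sum_\Upsilon\lambda_\Upsilon N_{\theta_{i,\Upsilon}}\Big)\otimes\Psi[\operatorname{tr}_S\rho_{u,z}]\Big].$$
By (M), it follows that $\ell(\Phi,\mathcal E_1)\le\ell(\Psi,\mathcal E_2)+\xi l_{\max}$. The same holds for $\Phi^{\mathsf s}$ and $\Psi^{\mathsf s}$. Since $\Psi$ was arbitrary, (4) gives $\Lambda_0(\mathcal E_2)>\Lambda'$.

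The labels added to the message have entropy at most
$$n\big(\xi+h(\xi)+\xi|\mathcal V|\log T\big)+|\mathcal N|.$$
The set $\mathcal V$ does not depend on $\xi$. Apply (2), let $n\to\infty$, and then let $\xi\to0$. This proves $R\le\mathfrak D(\Lambda')$ in case (c) and in part 3.

#### *iii) Converse for observable costs*

By observability, some linear functional $\lambda$ on maps satisfies $\lambda(N_\theta)=l(\theta)$ for all $\theta$. For $\Phi\in\mathrm{Sym}$ define $G_\Phi$ by $\operatorname{tr}G_\Phi\sigma=\lambda(\Phi[\sigma])$. Then $0\le G_\Phi\le l_{\max}$, and (M) gives
$$\ell(\Phi,\mathcal E)=\operatorname{tr}G_\Phi\rho_{\mathcal E}.\tag{5}$$
The function $1+sl$ is also given by a linear functional. Applying its tensor power to an identity $N_\tau=\Phi[\sigma]$ gives
$$\mathbb E_\tau\prod_i(1+sl(\theta_i))=\operatorname{tr}\sigma(1+sG_\Phi)^{\otimes n}.\tag{6}$$

A symmetrizer is not required to be completely positive. The next lemma substitutes for that property.

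**Lemma 4.6.** *Let $\Phi$ be a symmetrizer for the unrestricted class, and let $0\le D\le1$ on $B^n$. For vectors $a,a',b,b'\in A^n$ of norm at most one,*
$$|\langle a|a'\rangle\langle b|b'\rangle|\le\sqrt{\operatorname{tr}(1-D)\Phi^{\otimes n}(a\otimes b)}+\sqrt{\operatorname{tr}D\,\Phi^{\otimes n}(a'\otimes b')}.$$

*Proof.* Take two-dimensional spaces $H_1\ni a,a'$ and $H_2\ni b,b'$. Let $F_0,F_1$ be the compressions to $H_1\otimes H_2$ of the images of $1-D$ and $D$ under the adjoint of $\Phi^{\otimes n}$. Then $F_0+F_1=1$. Define
$$\mathcal P(\sigma)=\bigoplus_{i=0,1}\operatorname{tr}_2[F_i(1\otimes\sigma)].$$
For every state $\sigma$ on $H_2^{\otimes r}$, the map $\Phi[\sigma]$ is a channel. The expectation of a block of $\mathcal P^{\otimes r}(\sigma)$ in a state $\rho$ is thus the probability of an outcome of $\{1-D,D\}^{\otimes r}$ on $\Phi[\sigma](\rho)$. So all tensor powers of $\mathcal P$ are positive.

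By Lemma 4.3, either both $F_i$ are positive, or both of their partial transposes are. In the first case, apply Cauchy–Schwarz to the two terms of $\langle a\otimes b|F_0+F_1|a'\otimes b'\rangle$. In the second, do the same with the partial transposes and the complex conjugates of $b,b'$. ∎

*a) The code is expensive to imitate.* Fix $\Phi\in\mathrm{Sym}$ and $\delta>0$. Let $\bar G_\Phi$ be the average of $G_\Phi$ over the $n$ positions, and let $\bar\rho_n=\frac1J\sum_j\rho_j$. We claim that
$$\operatorname{tr}\bar\rho_n\{\bar G_\Phi<\Lambda-2\delta\}\cdot\operatorname{tr}\bar\rho_n\{\bar G_{\Phi^{\mathsf s}}<\Lambda-2\delta\}\to0.\tag{7}$$

Decompose the code states into pure states $\psi$, chosen to be product states in the separable class. Define the cheap part $\psi_\Phi$ as follows.

- In the unrestricted class, $\psi_\Phi=\{\bar G_\Phi\le\Lambda-\delta\}\psi$.
- In the separable class, $\psi_\Phi=\psi$ if $\langle\psi|\bar G_\Phi|\psi\rangle\le\Lambda-\delta$, and $\psi_\Phi=0$ otherwise.

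The mean $w_\Phi=\mathbb E\|\psi_\Phi\|^2$ is at least the first factor of (7) minus $o(1)$. In the separable class this follows from Chebyshev's inequality.

If $\sigma$ is a normalized cheap part, the right side of (6) is at most $e^{sn(\Lambda-\delta)}$ for $s>0$. The product on the left is at least $\exp(sl(\theta^n)-ns^2l_{\max}^2/2)$. Taking $s$ small shows that any $\tau$ representing $\Phi[\sigma]$ gives exponentially small mass to inadmissible sequences.

Draw $(j,\psi)$ and $(j',\psi')$ independently. We have
$$\|\psi_{\Phi^{\mathsf s}}\|^2\|\psi'_\Phi\|^2\le\sqrt{\operatorname{tr}(1-D_j)\Phi[\psi'_\Phi](\psi)}+\sqrt{\operatorname{tr}D_j\Phi^{\mathsf s}[\psi_{\Phi^{\mathsf s}}](\psi')}.$$
This is Lemma 4.6 in the unrestricted class, and it is immediate in the separable class. In each term the jamming strategy is independent of the transmitted word. Also $D_j\le1-D_{j'}$ unless $j=j'$. Taking expectations gives
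$$w_\Phi w_{\Phi^{\mathsf s}}\le2\sqrt{\epsilon_n+1/J+o(1)},$$
which proves (7).

*b) One input state that is expensive for all symmetrizers.* Average $\bar\rho_n$ over permutations, and pass to a subsequence on which all its marginals converge. By the quantum de Finetti theorem [26], the limits are $\int\rho^{\otimes r}d\nu(\rho)$ for a probability measure $\nu$. Comparing moments, the distribution of $\bar G_\Phi$ in $\bar\rho_n$ converges to that of $\operatorname{tr}G_\Phi\rho$ under $\nu$.

Fix $\rho^*$ in the support of $\nu$. Every neighbourhood of $\rho^*$ has positive measure, so (7) forces
$$\max\{\operatorname{tr}G_\Phi\rho^*,\operatorname{tr}G_{\Phi^{\mathsf s}}\rho^*\}\ge\Lambda\qquad\text{for all }\Phi\in\mathrm{Sym}.\tag{8}$$

*c) An ensemble with mean input near $\rho^*$.* Let $M$ be a test that performs tomography on $r$ systems and accepts estimates close to $\rho^*$. We can choose it so that $w=\int\operatorname{tr}(M\rho^{\otimes r})d\nu>0$ and so that $w^{-1}\int\operatorname{tr}(M\rho^{\otimes r})\rho\,d\nu$ is as close to $\rho^*$ as we wish.

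Apply $M$ to a uniformly random ordered $r$-tuple $S$ of positions of $\rho_{\mathsf J}$, and condition on acceptance. The remaining $n-r$ systems form an ensemble $\mathcal E$ of permitted states with label $(\mathsf J,S)$. The acceptance probability tends to $w$, and $\rho_{\mathcal E}$ tends to the above conditional mean. By (5) and (8), $\Lambda_0(\mathcal E)>\Lambda'$ for large $n$.

Discarding $r$ outputs and conditioning on the test result changes the bounds in (1) by $O(1)$. For either result, both $H(\mathsf J|B_{S^c}S)$ and $\log J-H(\mathsf J|\hat E_{S^c}S)$ are nonnegative. Given acceptance, both are therefore $o(n)/w=o(n)$. Since $H(S)=O(\log n)$, it follows that, given acceptance,
$$I(\mathsf JS;B_{S^c})\ge\log J-o(n),\qquad I(\mathsf JS;\hat E_{S^c})=o(n).$$
Thus $R_{\Lambda'}(\mathcal E)\ge R-o(1)$, which proves case (b).

#### *iv) Achievability*

Let $\mathcal E$ be an ensemble on $A^k$ with $R_\Lambda(\mathcal E)>0$, and let $\Lambda<\Lambda_1<\Lambda_2<\Lambda_0(\mathcal E)$. Fix states $\sigma_a$ that form a basis of $\mathcal L(A)$. Let $\mathcal B$ be the compact set of maps $\Phi$ with $\Phi[\sigma_a],\Phi^{\mathsf s}[\sigma_a]\in\mathcal K_1$ for all $a$. These maps are trace preserving.

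*a) Preparing the ensemble.* At an arbitrarily small loss in $R_\Lambda$, we may assume that
$$\max\{\ell(\Phi,\mathcal E),\ell(\Phi^{\mathsf s},\mathcal E)\}>\Lambda_1\qquad\text{for all }\Phi\in\mathcal B.\tag{9}$$

To see this, consider the maps in $\mathcal B$ with both costs at most $\Lambda_2$. They form a compact set disjoint from $\mathrm{Sym}$. Each violates Definition 2.2 on some permitted state. This is an open condition, so finitely many states witness all the violations. Pad them with copies of $\sigma_1$ to a common length $rk$. By (M) they remain witnesses.

Add these states to $\mathcal E^{\otimes r}$ with small total probability $\zeta$, where $\Lambda_1\le(1-\zeta)\Lambda_2$. Suppose a map in $\mathcal B$ has both new costs at most $\Lambda_1$. By (M), both of its old costs are at most $\Lambda_2$. One of the witnesses then makes a new cost infinite, a contradiction. The rate tends to $R_\Lambda(\mathcal E)$ as $\zeta\to0$. We keep the notation $\mathcal E,k$ for the new ensemble.

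*b) Words and the receiver's first step.* Fix a small $\epsilon>0$ with $\Lambda<(1-\epsilon)\Lambda_1$, and put $m=\lfloor(1-\epsilon)n/k\rfloor$. A *word* is now a pair $c=(\pi,u^m)$. Its state $\rho_c$ is obtained by applying the permutation $\pi$ to the $n$ systems of
$$\rho_{u_1}\otimes\dots\otimes\rho_{u_m}\otimes\bigotimes_a\sigma_a^{\otimes n\alpha_a}.$$
The integers $n\alpha_a$ sum to $n-mk$ and are as equal as possible. A word thus has $m$ ordered *blocks* and some *pilots*. A *random word* has uniform $\pi$ and independent labels with law $p$.

The receiver treats each position independently. With probability $1-\epsilon$ he keeps the output. Otherwise he replaces it by an erasure flag. On a subevent of probability $\beta\le\epsilon$, he first measures it with a fixed informationally complete POVM. Let $y_i$ be the outcome, or $\perp$ if there was no measurement.

Write $\omega_{c,\theta^n}$ for the joint state of the remaining quantum systems and the classical record $y$. Its quantum marginal does not depend on $\beta$. The number $|y|$ of measured positions is binomial with parameters $n,\beta$. Rescaling a dual frame of the POVM gives operators $\Gamma_y$, with $\Gamma_\perp=0$, such that $\bigotimes_{i\in S}\Gamma_{y_i}$ is an unbiased estimate of the channel output on any set $S$.

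We use the following standard fact [16].

**(R)** A uniformly permuted sequence over a fixed alphabet has probabilities at most polynomially larger than an i.i.d. sequence drawn from its type.

*c) Comparing two words.*

**Lemma 4.7.** *For every $\beta\in(0,\epsilon]$ there is $\eta>0$ such that, for large $n$, there are relations $\succ_y$ on words with these properties.*

1. *$c\succ_yc'$ excludes $c'\succ_yc$.*
2. *Fix $c'$ and $\theta^n\in\Theta^n_\Lambda$. If a random word $c$ is sent, then $\Pr(c\not\succ_yc')\le2^{-\eta n}$.*
3. *For fixed $y$, the words with a given permutation fall into at most $z(y)=2|\mathcal U|^{|y|}$ classes. Members of a class are interchangeable on either side of $\succ_y$.*

*Proof.* Define a linear functional $\phi_i^c$ by $\phi_i^c(\sigma_a)=1/\alpha_a$ if $c$ has pilot $a$ at position $i$, and $\phi_i^c(\sigma_a)=0$ otherwise. Form the estimates
$$\hat\Phi(c,c')(\rho\otimes\sigma)=\frac1n\sum_i\phi_i^c(\rho)\phi_i^{c'}(\sigma)\Gamma_{y_i},$$
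$$\hat M_u(c,c')=\frac1{mp(u)}\sum_{\substack{\text{blocks }S\text{ of }c'\\\text{with label }u}}\ \bigotimes_{i\in S}\phi_i^c(\cdot)\,\Gamma_{y_i}.$$
Put $t(c,c')=(\hat\Phi(c,c'),\hat M(c,c'),\hat M(c',c))$. Exchanging the words acts by $(\Phi,M,M')^{\mathsf s}=(\Phi^{\mathsf s},M',M)$.

Let $\mathcal W$ be the compact set of triples
$$\big(\Phi,\ (N_{\tau_u})_u,\ (\Phi^{\mathsf s}[\rho_u])_u\big)$$
with $\Phi[\sigma_a]\in\mathcal K_1$ for all $a$ and $\sum_up(u)l(\tau_u)\le k\Lambda_1$. A point of $\mathcal W\cap\mathcal W^{\mathsf s}$ would contradict (9). So the two sets have distance $3\Delta>0$ in a fixed $\mathsf s$-invariant norm.

Call a word typical if each label $u$ occurs $(1\pm\delta_0)mp(u)$ times, for a small constant $\delta_0$. Define $c\succ_yc'$ to mean that $c$ is typical and that either $c'$ is atypical or $t(c,c')$ is within $\Delta$ of $\mathcal W$. Property 1 follows. For property 3, note that the labels enter only through typicality and through the labels of fully measured blocks.

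For property 2, a random word is typical except with exponentially small probability, so we may assume that $c'$ is typical. Let $q_a$ be the type of $\theta^n$ on the positions where $c'$ has pilot $a$. Define $\Phi$ by $\Phi[\sigma_a]=N_{q_a}$. Let $\tau_u$ be the empirical distribution of the jammer's $k$-tuples on the blocks of $c'$ with label $u$. For small $\delta_0$ and large $n$,
$$\sum_up(u)l(\tau_u)\le\frac{n\Lambda}{(1-\delta_0)m}\le k\Lambda_1.$$
These data define a point of $\mathcal W$. We show that $t(c,c')$ concentrates near it.

The first two components depend only on the pilot pattern of $c$ and the outcomes at those pilots. By (R), we may replace the pattern by an i.i.d. one. The maps $\phi_i^c(\cdot)\Gamma_{y_i}$ are then independent and bounded, with means $N_{\theta_i}$. So the two components have means $\Phi$ and $((1\pm\delta_0)N_{\tau_u})_u$.

For the third component, list the positions in the unpermuted order of $c$. The pairs consisting of $\theta_i$ and the pilot status of $c'$ at $i$ then form a uniformly permuted sequence. By (R), we may replace it by an i.i.d. one. The blocks of $c$ now contribute independent bounded terms, and
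$$\mathbb E\,\hat M_u(c',c)(\sigma_{a_1}\otimes\dots\otimes\sigma_{a_k})=\Big(\bigotimes_iN_{q_{a_i}}\Big)(\rho_u).$$
Hence the mean is $\Phi^{\mathsf s}[\rho_u]$. For small $\delta_0$, Hoeffding's inequality proves property 2. ∎

*d) Thinned codebooks.* Let $\chi_B$ be the minimum, over $l(q)\le\Lambda$, of the Holevo quantity of $\mathcal E$ after $N_q^{\otimes k}$ and the erasures. Let $\chi_E$ be the maximum in Definition 2.3. It is the largest Holevo quantity of the channels that output $\theta^k\sim q^{\otimes k}$ together with $V_{\theta^k}(\rho_u)$.

Fix a small $\delta>0$. For a constant $\kappa>0$ chosen below, put
$$K=\lfloor2^{\kappa n}\rfloor,\quad L=\lceil2^{m(\chi_E+\delta)}\rceil,\quad J'=\lfloor2^{m(\chi_B-\chi_E-4\delta)}\rfloor,\quad J=KJ'.$$
We require $K^{13}\le2^{m\delta}$.

A random *book* $\mathcal C$ is built as follows. Draw one permutation and $JLK^{12}$ independent label sequences, indexed by $(j,r,s)\in[J]\times[L]\times[K^{12}]$. Take the POVM of Lemma 4.1 for the types of admissible sequences. It acts on the blocks and ignores $y$. For each $(j,r)$, keep one uniformly chosen index $s$. The book consists of the kept words $c(j,r)$, distinguished by their indices, and their POVM elements $D_c$. Thus $\sum_{c\in\mathcal C}D_c\le1$.

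Fix an admissible $\theta^n$. Let $e(\mathcal C)$ be the average decoding error of the kept words, and put
$$d(\mathcal C)=\frac1J\sum_j\Big\|\frac1L\sum_rV_{\theta^n}(\rho_{c(j,r)})-V_{\theta^n}\big(\mathbb E[\rho_c|\pi]\big)\Big\|_1.$$
Lemma 4.1 and (R) give $\mathbb Ee,\mathbb Ed\le2^{-\gamma n}$, with $\gamma>0$ independent of $\beta$ and $\kappa$.

Now choose $\beta$ with $1+\beta|\mathcal U|^4\le2^{\gamma/4}$. Take $\eta$ from Lemma 4.7. Finally choose $\kappa$ so small that also $K^{12}\le2^{\gamma n/4}$ and $K^{36}\le2^{\eta n}$.

The probability that the decoder of another book $\mathcal C'$ returns a word which the transmitted word fails to beat is
$$g(\mathcal C,\mathcal C')=\frac1{JL}\sum_{c\in\mathcal C}\sum_{c'\in\mathcal C'}\operatorname{tr}\omega_{c,\theta^n}\big(D_{c'}\otimes1[c\not\succ_yc']\big).$$
To bound it, give each index $c'$ of $\mathcal C'$, before thinning, the weight $\mathbb E_c\operatorname{tr}\omega_{c,\theta^n}D_{c'}$, where $c$ is a random word. Call an index *heavy* if its weight exceeds $K^{-24}$. There are at most $K^{24}$ heavy indices.

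The total weight of the kept indices that are not heavy is a sum of independent variables in $[0,K^{-24}]$, with mean at most $K^{-12}$. By the Chernoff bound, it exceeds $2K^{-12}$ with probability at most $\exp(-K^{12}/3)$. Call $\mathcal C'$ *thin* if this happens for no admissible $\theta^n$. For a fixed thin $\mathcal C'$, applying Lemma 4.7 to the heavy indices gives
$$\mathbb E_{\mathcal C}\,g(\mathcal C,\mathcal C')\le2K^{-12}+K^{24}2^{-\eta n}\le3K^{-12}.\tag{10}$$

*e) Choosing $K$ books.* Draw independent books $\mathcal C_1,\dots,\mathcal C_K$. With probability tending to one, all are thin. For a given $\theta^n$, call $v$ *good* if
$$e(\mathcal C_v),\,d(\mathcal C_v)\le2^{-\gamma n/2},\qquad g(\mathcal C_v,\mathcal C_w)\le K^{-6}\ \text{ for all thin }\mathcal C_w,\ w\ne v.$$
Assign to each bad $v$ an index $w(v)\ne v$ that witnesses the failure. The index is arbitrary if the condition on $e$ or $d$ fails. Given $\mathcal C_w$, Markov's inequality and (10) bound the probability of a failure with witness $w$ by $5K^{-6}$.

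A graph in which each vertex has at most one outgoing edge is 3-colourable. So among any $3b$ bad indices there are $b$ of which none is the witness of another. For a fixed choice of these indices and witnesses, the $b$ failures are independent given the other books. The probability that some admissible $\theta^n$ has $3b$ bad indices is therefore at most
$$T^nK^{2b}(5K^{-6})^b.$$
This tends to zero for a large constant $b$. Fix thin books such that every admissible $\theta^n$ has fewer than $3b$ bad indices.

*f) Identifying the book.* The decoders of different books need not commute, so they cannot simply be applied in turn. Instead, for $v\ne w$, put
$$P_w=\sum_{c'\in\mathcal C_w}D_{c'},\qquad X_{vw}=\sum_{c\in\mathcal C_v,\,c'\in\mathcal C_w}D_{c'}D_c\otimes1[c\succ_yc'],\qquad Y_{vw}=P_w-X_{vw}.$$
We show that $Y_{vw}$ nearly annihilates the outputs of book $v$, and that $(1-Y_{vw})^*$ nearly annihilates those of book $w$. Write $\|O\|_\omega=(\operatorname{tr}\omega O^*O)^{1/2}$.

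Suppose $c\in\mathcal C_v$ is sent. Condition on $y$, and let $\omega$ be the conditional state. Put
$$e_0=\operatorname{tr}\omega(1-D_c),\qquad g_0=\sum_{c'\in\mathcal C_w:\,c\not\succ_yc'}\operatorname{tr}\omega D_{c'}.$$
Group $\mathcal C_v$ into the classes of Lemma 4.7. Then $X_{vw}=\sum_iQ_i\tilde D_i$. Here $\tilde D_i$ sums the decoding operators of class $i$, and $Q_i$ sums those of the words of $\mathcal C_w$ beaten by class $i$. All these operators lie between 0 and 1.

Let $i_0$ be the class of $c$. Then $\|1-\tilde D_{i_0}\|_\omega\le\sqrt{e_0}$, and $\|\tilde D_i\|_\omega\le\sqrt{e_0}$ for $i\ne i_0$. Also $\|P_w-Q_{i_0}\|_\omega\le\sqrt{g_0}$. Hence
$$\|Y_{vw}\|_\omega\le z(y)\sqrt{e_0}+\sqrt{g_0}.\tag{11}$$

Similarly, $X_{wv}^*=\sum_iQ_i'\tilde D_i$, where $Q_i'$ sums the operators of the words of $\mathcal C_w$ that beat class $i$. By property 1 of Lemma 4.7, $\|Q_{i_0}'\|_\omega\le\sqrt{g_0}$. Since $\|1-P_v\|_\omega\le\sqrt{e_0}$,
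$$\|(1-Y_{wv})^*\|_\omega\le2z(y)\sqrt{e_0}+\sqrt{g_0}.\tag{12}$$

Let $v$ be good, and average over $c\in\mathcal C_v$ and $y$. Then $\mathbb Eg_0\le K^{-6}$. By Cauchy–Schwarz,
$$\mathbb E[z(y)^2e_0]\le4(1+\beta|\mathcal U|^4)^{n/2}2^{-\gamma n/4}\le4K^{-6}.$$
Define
$$A_v=\sum_{w\ne v}\big(Y_{vw}^*Y_{vw}+(1-Y_{wv})(1-Y_{wv})^*\big),\qquad\Pi_v=\{A_v\le K^{-4}\}.$$
These operators do not depend on $\theta^n$. By (11) and (12), $A_v$ has expectation at most $44K^{-5}$ in the average output of a good book $v$. That output therefore fails the test $\Pi_v$ with probability at most $44/K$.

For all $v\ne w$,
$$\|\Pi_w\Pi_v\|\le\|\Pi_w(1-Y_{vw})\|+\|Y_{vw}\Pi_v\|\le2K^{-2}.$$
The operator $\sum_v\Pi_v$ has the same norm as the block matrix $(\Pi_w\Pi_v)_{w,v}$. Its norm is thus at most $1+2/K$. Consequently the operators
$$(1+2/K)^{-1}\,\Pi_vD_c\Pi_v\qquad(v\in[K],\ c\in\mathcal C_v)$$
extend to a POVM. By the gentle measurement lemma, and because fewer than $3b$ books are bad, its average error over all $(v,c)$ is $O(K^{-1/2})$ for every admissible $\theta^n$.

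*g) Secrecy and maximal error.* To send $j$, the sender privately chooses $v$ and $r$ uniformly and sends word $(j,r)$ of $\mathcal C_v$. Call the resulting permitted state $\rho_j$. Let $\Xi_{\theta^n}$ be the average over $v$ of the comparison states in $d(\mathcal C_v)$.

Let $f_{\theta^n}(j)\in[0,3]$ be the error probability of message $j$ plus $\|V_{\theta^n}(\rho_j)-\Xi_{\theta^n}\|_1$. By e) and f), its average over $j$ is $O(K^{-1/2})$.

Identify $[J]$ with $[K]\times\mathbb Z_{J'}$, and draw independent uniform shifts $s_1,\dots,s_K\in\mathbb Z_{J'}$. Encode $j'\in\mathbb Z_{J'}$ as $(i,j'+s_i)$ with a private uniform $i$. The receiver subtracts the shift. By Hoeffding's inequality,
$$\frac1K\sum_if_{\theta^n}(i,j'+s_i)=O(K^{-1/4})$$
except with probability $\exp(-2\sqrt K/9)$. There are only exponentially many pairs $(j',\theta^n)$, so some choice of shifts works for all of them.

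The maximal error is now exponentially small. All of the eavesdropper's states are exponentially close to $\Xi_{\theta^n}$. By Fannes' inequality, the leakage is exponentially small for every message distribution. The rate tends to $(1-\epsilon)(\chi_B-\chi_E-4\delta)/k$, which approaches $R_\Lambda(\mathcal E)$ as $\epsilon,\delta\to0$. This completes the proof of Theorem 3.1. ∎

## V. Applications

### A. Unconstrained Jammers and Independent Families

*Proof of Corollary 3.2.* The zero cost is observable and $\mathfrak D$ is constant, so $C_s=C_{s,\max}=\mathfrak D$. If $\mathrm{Sym}\ne\emptyset$, then $\Lambda_0=0$ and $\mathfrak D=0$.

Otherwise every ensemble is allowed in Definition 2.3. The displayed expression is at most $\mathfrak D$, because a maximum dominates an average. It is at least $C_s$, by Fano's inequality applied to the ensemble of code states.

Recall that $L$-symmetrizability means that any two states $\rho,\sigma$ on $A^L$ satisfy $N_\tau(\rho)=N_{\tau'}(\sigma)$ for some $\tau,\tau'$. A symmetrizer for the unrestricted class provides these.

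Conversely, let $\mathrm{Sym}=\emptyset$. No $N_q$ is a constant channel, since a constant channel would define a symmetrizer. The uniform ensemble of the $\sigma_a$ therefore has $\min_q\chi>0$. Theorem 3.1 with a trivial eavesdropper gives two code states with maximal error below $\frac12$ at some length $L$. These states violate $L$-symmetrizability. ∎

*Proof of Corollary 3.3.* By independence, $\Phi[\sigma]\in\mathcal K_1$ for all one-site states exactly when $\Phi[\sigma]=\sum_\theta\operatorname{tr}(M_\theta\sigma)N_\theta$ for a POVM. Tensor powers of this POVM give the condition for every $k$. So $\mathrm{Sym}$ is convex and is the same in both classes. By (5), replacing $\Phi$ with $(\Phi+\Phi^{\mathsf s})/2$ does not increase the larger of its two costs. This proves $\Lambda_0(\mathcal E)=\lambda_0(\rho_{\mathcal E})$.

If $\Lambda>\Lambda^*$, then $\mathfrak D(\Lambda^-)=0$. Let $\Lambda<\Lambda^*$ and $\Lambda'\uparrow\Lambda$. Mixing with a state of cost zero moves any $q$ with $l(q)\le\Lambda$ by $o(1)$ into the set $l(q)\le\Lambda'$. Output entropies of tensor powers, per channel use, are uniformly continuous in the channel [27]. Hence $R_\Lambda(\mathcal E)\ge R_{\Lambda'}(\mathcal E)-o(1)$, uniformly in $k$ and $\mathcal E$. This suffices if $\Lambda^*=\infty$.

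Otherwise take copies of an ensemble with $\Lambda_0>\Lambda'$. Append copies of a maximizer of $\lambda_0$ on a small rational fraction $\xi$ of the positions. Since $\lambda_0$ is concave, the new cost exceeds $(1-\xi)\Lambda'+\xi\Lambda^*$, which is above $\Lambda$ when $\Lambda'$ is close to $\Lambda$. The rate is multiplied by $1-\xi$. Thus $\mathfrak D(\Lambda)\ge(1-\xi)\mathfrak D(\Lambda^-)$, and we let $\xi\to0$. ∎

### B. Failure of the Dichotomy and Further Notes

We prove Corollary 3.4 by putting a cost on an example from [1]. The channel is a quantum version of the adder channel studied in [5].

**Example 5.1.** Let $A=\mathbb C^2$ and $B=\mathbb C^3$. For $s\in\{0,1\}$, let $N_{s,\pm}$ be the isometry $|x\rangle\mapsto(\pm1)^x|x+s\rangle$, with cost $s$. The environment learns nothing, and the four channels are affinely independent.

The POVM $M_{s,\pm}=\frac12|s\rangle\langle s|$ is feasible in Corollary 3.3. For any feasible POVM, put $G=\sum_\theta l(\theta)M_\theta$. Evaluating the symmetry condition on $\sum_yy|y\rangle\langle y|$ shows that $G-|1\rangle\langle1|$ is a multiple of the identity. Since $0\le G\le1$, this multiple is zero. Hence $\lambda_0(\rho)=\langle1|\rho|1\rangle$.

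Let $\frac12<\Lambda<1$. The ensemble of basis states with $p(1)\in(\Lambda,1)$ has positive rate. The uniform $q$ is within budget, and it induces a binary erasure channel with erasure probability $\frac12$. So every ensemble has rate at most $\frac12h(\langle1|\rho_{\mathcal E}|1\rangle)$. Corollary 3.3 gives
$$0<C_s(\Lambda)\le\tfrac12h(\Lambda)<\tfrac12.$$
The randomness assisted secrecy capacity is at least $\frac12$ even without a budget [1]. This proves Corollary 3.4.

Our results leave three cases open:

- entangled codes on symmetrizable channels with a cost that is not observable;
- separable codes with slowly vanishing error, when the channel is singular and symmetrizable and the cost is not observable;
- the value of the capacity at a jump of $\mathfrak D$.

In each of them, $\mathfrak D(\Lambda)$ remains a lower bound by Theorem 3.1.
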